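# Mean Gains and Exact Decay Rates of Stabilizing ReLU Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bias-free one-hidden-layer ReLU controller is the sum of a linear map, its mean gain, and an even function. We determine which mean gains a stabilizing controller can have. For a controllable single-input discrete-time plant $(A,b)$ of any order, the infimal decay rate among controllers with mean gain $L$ is the largest positive eigenvalue of $A+bL$, or zero if there is none. Negative and complex eigenvalues play no role. In dimension at least four, the same formula, maximized over the plants, holds for almost every finite family. For these families, simultaneous stabilizability by one hidden layer is a convex feasibility problem, and two hidden layers achieve every positive decay rate. The last statement fails in dimension three and below. We also characterize the plants that a memoryless ReLU controller can stabilize without knowing the sign of the input.

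## I. INTRODUCTION

Neural controllers are often studied on linear plants, where a linear gain is already optimal. For the linear-quadratic regulator (LQR), policy gradient finds that gain despite a nonconvex stabilizing set [1]. Rodriguez-Gil and Uribe [2] prove a corresponding result for scalar plants and residual, bias-free, one-hidden-layer ReLU controllers. Such a controller has one effective gain on each half-line, and their analysis keeps both gains individually stabilizing. They note that this leaves out some stabilizing controllers, and they describe the full scalar finite-cost domain in [3].

The controllers left out behave unlike linear ones. For $x_{t+1}=-2x_t+bu_t$, the law $u=2|x|$ reaches the origin in two steps, whether $b=1$ or $b=-1$. Its two gains average to zero, and no linear gain stabilizes both plants. The average gain is defined in every dimension, because these networks split into a linear and an even part [4]. *We ask which average gains are compatible with stability*, that is, how much the even part can do by itself.

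The answer matters most when one controller must serve several plants, as in domain-randomized LQR [5]. Simultaneous stabilization by linear time-invariant controllers is difficult to decide [6] and has structural limits even with memory [7]. General positive results use periodic controllers [8] or nonlinear dynamic ones [9], [10], and some compact families admit no static law at all [10]. For continuous-time plants and static nonlinear feedback, Petersen [11] gives sufficient conditions, while Ho-Mock-Qai and Dayawansa [12] obtain simultaneous Lyapunov stability, in general without convergence. ReLU controllers are also known to outperform linear ones under input constraints [13]. These results do not determine what a given ReLU architecture can stabilize.

For almost every finite family $(A_i,b_i)$ in dimension at least four, we obtain the following criteria for simultaneous stabilizability, shown below the linear one:

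$$
\begin{array}{ll}
\text{(Linear gain)} & \text{for some } L,\ \text{no } A_i+b_iL \text{ has an eigenvalue with } |\lambda|\ge1,\\
\text{(One hidden layer)} & \text{for some } L,\ \text{no } A_i+b_iL \text{ has an eigenvalue in } [1,\infty),\\
\text{(Two hidden layers)} & \text{no condition.}
\end{array}
$$

Our contributions are:

- We compute the infimal decay rate for every prescribed mean gain. The formula holds for every controllable single-input plant and for finite families satisfying an explicit separation condition. It shows that the mean gains of stabilizing controllers form a convex set.
- We prove that separation is generic from dimension four on, for any number of plants. Four is the smallest dimension in which two hidden layers stabilize almost every family.
- We characterize stabilizability under an unknown input sign. For this problem, neither depth nor memory improves on one hidden layer.

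Section II states the results. Section III proves the lower bound, Section IV constructs a feedback law for one plant, and Section V completes the proofs. Section VI gives examples.

## II. PROBLEM FORMULATION AND MAIN RESULTS

Consider $N\ge1$ plants

$$
x_{t+1}=A_ix_t+b_iu_t,\qquad i=1,\dots,N, \tag{1}
$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R$. The index $i$ is constant in time and unknown to the controller.

We call a map $F$ *homogeneous* if it is continuous and $F(cx)=cF(x)$ for $c\ge0$. For a homogeneous $F:\mathbb R^n\to\mathbb R^n$ with iterates $F^t$, set $\|F\|\triangleq\max_{\|x\|=1}\|F(x)\|$ and

$$
\operatorname{rate}(F)\triangleq\lim_{t\to\infty}\|F^t\|^{1/t}=\inf_{t\ge1}\|F^t\|^{1/t}.
$$

The equality follows from submultiplicativity. For a homogeneous law $\mu$, let $\operatorname{rate}(\mu)$ be the largest rate of the closed loops $x\mapsto A_ix+b_i\mu(x)$. We call $\mu$ *stabilizing* if $\operatorname{rate}(\mu)<1$. This means that every loop is globally exponentially stable, so it has finite LQR cost from every initial state.

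We use the controller of [2] with a vector state. For any fixed baseline $K_0\in\mathbb R^{1\times n}$ and $\sigma(y)=y_+\triangleq\max\{y,0\}$,

$$
\mu_\theta(x)=K_0x+\sum_{j=1}^m v_j\sigma(w_j^\top x)=L_\theta x+\frac12\sum_{j=1}^m v_j|w_j^\top x|, \tag{2}
$$

where $L_\theta\triangleq K_0+\frac12\sum_jv_jw_j^\top$ is the *mean gain*. It is the expected Jacobian of $\mu_\theta$ under any symmetric density, and for $n=1$ it is the average of the two effective gains. Every function $Lx+\sum_jc_j|w_j^\top x|$ has the form (2) with $L_\theta=L$. A controller with two hidden layers has the form $K_0x+v^\top\sigma(W_2\sigma(W_1x))$.

The states whose direction some input holds fixed in plant $i$ form the set

$$
\Gamma_i\triangleq\{x\ne0:(\lambda I-A_i)x\in\mathbb Rb_i\text{ for some }\lambda>0\}.
$$

Write $\Gamma\triangleq\bigcup_i\Gamma_i$. Let $\lambda_+(A)$ be the largest positive real eigenvalue of $A$, or $0$ if there is none.

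**Assumption 1.** Each pair $(A_i,b_i)$ is controllable.

**Assumption 2 (Separation).** For all $i\ne j$:

(S1) $b_j\notin\Gamma_i$ and $\operatorname{span}(b_i,A_ib_i)\ne\operatorname{span}(b_j,A_jb_j)$;

(S2) there are no $x,x''\in\Gamma$ and $x'\in\Gamma_j$ with $A_ix\in\operatorname{span}(b_i,x')$ and $A_ix'\in\operatorname{span}(b_i,x'')$.

Assumption 2 is vacuous for $N=1$. Condition (S2) prevents plant $i$ from passing through another plant's set $\Gamma_j$ while remaining in $\Gamma$.

**Theorem 1.** *Let Assumptions 1–2 hold.*

*(i) (Exact rate) For every $L\in\mathbb R^{1\times n}$, with the infimum over all widths and weights,*

$$
\inf\{\operatorname{rate}(\mu_\theta):L_\theta=L\}=\max_i\lambda_+(A_i+b_iL). \tag{3}
$$

*(ii) (Convexity) The mean gains of the stabilizing controllers (2) form the convex set*

$$
\mathcal L\triangleq\{L:\det(\lambda I-A_i-b_iL)>0\ \text{ for all }\lambda\ge1\text{ and all }i\}.
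$$

*(iii) (Depth) For every $\rho>0$, some controller with two hidden layers has rate less than $\rho$.*

**Theorem 2.** *(i) Let $n\ge4$. For every $N$ and all nonzero $b_1,\dots,b_N$, possibly equal, Assumptions 1–2 hold for Lebesgue-almost every $(A_1,\dots,A_N)$.*

*(ii) Let $n\le3$. There is a nonempty open set of two-plant families, with both plants controllable, that no homogeneous law stabilizes.*

**Corollary 1 (Unknown input sign).** *For a controllable pair $(A,b)$ of any order, the following are equivalent:*

*(a) $A$ has no eigenvalue in $[1,\infty)$;*

*(b) one controller (2) stabilizes both $(A,b)$ and $(A,-b)$;*

*(c) one finite-dimensional controller $u_t=\mu(x_t,\zeta_t)$, $\zeta_{t+1}=\phi(x_t,\zeta_t)$, with $\mu$ and $\phi$ homogeneous, gives both closed loops in $(x,\zeta)$ a rate below one.*

**Remark 1.** The polynomials defining $\mathcal L$ are monic in $\lambda$ and affine in $L$. Such a polynomial is positive on $[1,\infty)$ exactly when it equals $\delta+S_0+(\lambda-1)S_1$, with $\delta>0$ and sums of squares $S_0,S_1$ of degree at most $n$ [14]. Thus, under Assumptions 1–2, a semidefinite program with $O(Nn^2)$ variables decides whether a stabilizing controller (2) exists at any width.

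**Remark 2.** These are existence results. The construction permits large transients, and we do not bound the width or claim that policy gradient finds the weights.

## III. CONTROLLER-LEVEL PROPERTIES

We first reduce the problem to homogeneous laws and then derive the lower bound in (3). The first two lemmas are standard; see [15] for the approximation of homogeneous functions by bias-free networks.

**Lemma 1.** *Let $F$ be homogeneous.*

*(i) If every orbit tends to zero, then $\operatorname{rate}(F)<1$. If every orbit is bounded, then $\operatorname{rate}(F)\le1$.*

*(ii) The rate is upper semicontinuous under uniform convergence on the unit sphere.*

*Proof.* Suppose every orbit tends to zero. By continuity and compactness, there is $T$ such that every $x$ satisfies $\|F^t(x)\|\le\|x\|/2$ for some $1\le t\le T$. Hence $\|F^t\|\le2^{-\lfloor t/T\rfloor}\max_{0\le s<T}\|F^s\|$. For bounded orbits, apply this to $F/\rho$ for every $\rho>1$. Part (ii) holds because the rate is an infimum of continuous functions of $F$. ∎

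**Lemma 2.** *Uniformly on the unit sphere, (i) every even homogeneous function is a limit of sums $\sum_jc_j|w_j^\top x|$, and (ii) every homogeneous function is a limit of controllers with two hidden layers.*

*Proof.* An even finite signed measure on the sphere that annihilates every function $|w^\top x|$ is zero [16, Sec. 3.5]. The Hahn–Banach theorem then gives (i).

For (ii), sums $\sum_jc_j\sigma(w_j^\top x+\beta_j)$ are dense in the continuous functions on a compact set [17]. Approximate the given function minus $K_0x$ by such a sum. Then replace $\beta_j$ by $\beta_jf(x)$, where $f$ approximates $\|x\|$ as in (i). One hidden layer computes both $f(x)$ and $w_j^\top x$. ∎

Fix a controllable plant and drop its index. Controllable canonical form provides linear coordinates $y=(y_1,\dots,y_n)$ and a linear form $\ell=\sum_k\alpha_ky_k$ with

$$
y(Ax+bu)=\bigl(\ell(x)+u,\ y_1(x),\dots,y_{n-1}(x)\bigr). \tag{4}
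$$

Set $p(\lambda)\triangleq\det(\lambda I-A)=\lambda^n-\sum_k\alpha_k\lambda^{n-k}$ and $\xi(\lambda)\triangleq\operatorname{adj}(\lambda I-A)b$. Then

$$
y(\xi(\lambda))=(\lambda^{n-1},\dots,\lambda,1),\qquad A\xi=\lambda\xi-pb,\qquad \det(\lambda I-A-bL)=p-L\xi. \tag{5}
$$

By (4), the set $\Gamma_i$ consists of the nonzero multiples of $\xi_i(\lambda)$ with $\lambda>0$.

**Lemma 3.** *If $\mu$ is homogeneous and $\lambda$ exceeds the rate of $x\mapsto Ax+b\mu(x)$, then*

$$
\mu(\xi(\lambda))<p(\lambda),\qquad-\mu(-\xi(\lambda))<p(\lambda). \tag{6}
$$

*Consequently, under Assumption 1 alone, $\operatorname{rate}(\mu_\theta)\ge\max_i\lambda_+(A_i+b_iL_\theta)$.*

*Proof.* Both inequalities hold for large $\lambda$, because their left sides are $O(\lambda^{n-1})$. By (5), equality in either one produces a nonzero orbit $\pm\lambda^t\xi(\lambda)$. This is impossible when $\lambda$ exceeds the rate, so continuity in $\lambda$ proves (6).

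For $\mu=\mu_\theta$, adding the two inequalities cancels the even part and gives $L_\theta\xi(\lambda)<p(\lambda)$. By (5), $\lambda$ is not an eigenvalue of $A+bL_\theta$. ∎

Positive real eigenvalues are also the classical obstruction to control with positive inputs [18]. Here the input has a different restriction: the even part must take the same value at $x$ and $-x$.

## IV. CONE GEOMETRY AND INDUCED CLOSED-LOOP DYNAMICS

We now construct a law for one plant with $n\ge2$. A large even input $M\|x\|$ sends every nonzero state close to the ray through $b$, which is the limiting direction of $\xi(\lambda)$ as $\lambda\to\infty$. The law then moves the state slowly along the directions $\xi(\lambda)$ until the growth factor $\lambda$ equals one. A rescaling in Section V turns this into the desired decay rate.

For $y_1(x)>0$, define

$$
z\triangleq\frac{y}{y_1},\qquad r\triangleq\min\{1,(z_2)_+\},\qquad d\triangleq\max_{2\le k\le n}2^{1-k}|z_k-r^{k-1}|.
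$$

Thus $r$ plays the role of $1/\lambda$, and $d$ measures the deviation from $(1,r,\dots,r^{n-1})$. At $x=b$ we have $r=d=0$. Define the cones and the potential

$$
\mathcal T(\varepsilon)\triangleq\{x:y_1>0,\ d<\varepsilon r\},\qquad\Phi\triangleq\frac{4d}{r}+r\quad(y_1>0,\ r>0).
$$

The vector $z$ is bounded on $\mathcal T(1)$, so $y_1(x)/\|x\|$ is bounded away from zero there. A superscript $+$ denotes evaluation at the next state.

**Lemma 4.** *Let $y_1(x)>0$, and let $x^+=Ax+bu$ satisfy $y_1^+=y_1/s$ with $s\in(0,1]$.*

*(i) We have $r^+=s$ and $d^+/r^+\le d/2+|s-r|/4$.*

*(ii) If $r>0$, $x\notin\mathcal T(\varepsilon)$ and $s\le r+\varepsilon/2$, then $\Phi^+\le\Phi-\varepsilon$.*

*(iii) If $x\in\mathcal T(\varepsilon)$ and $r\le s\le r+\varepsilon/2$, then $x^+\in\mathcal T(\varepsilon)$.*

*Proof.* By (4), $z_{k+1}^+=sz_k$. In particular, $r^+=z_2^+=s$. For $2\le k<n$,

$$
2^{-k}|z_{k+1}^+-s^k|=\frac s2\,2^{1-k}|z_k-s^{k-1}|\le\frac s2\Bigl(d+(k-1)2^{1-k}|s-r|\Bigr).
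$$

Since $(k-1)2^{1-k}\le1/2$, this proves (i).

For (ii), use $d\le d/r$ and $d/r\ge\varepsilon$ to get

$$
\Phi^+\le2d+|s-r|+s=2d+r+2(s-r)_+\le\Phi-\frac{2d}r+\varepsilon\le\Phi-\varepsilon.
$$

For (iii), part (i) gives $d^+/r^+\le\varepsilon/2+\varepsilon/8<\varepsilon$. ∎

Part (ii) allows $s$ to be arbitrarily small, so increasing the input preserves the descent. This lets us interpolate continuously up to $M\|x\|$.

Let $C$ bound $|\ell|$ and $|y_1|$ on the unit sphere for all $N$ plants. For $\varepsilon\in(0,1/2]$, put $M\triangleq C(1+2/\varepsilon)$. On $\{y_1>0\}$, define

$$
\psi\triangleq\frac{y_1}{\ell(x)+M\|x\|},\qquad h\triangleq\min\{r,(2r-d/\varepsilon)_+\},\qquad s\triangleq\min\{1,h+\psi\},
$$

and set

$$
\nu(x)\triangleq\begin{cases}y_1(x)/s(x)-\ell(x),&y_1(x)>0,\\ M\|x\|,&y_1(x)\le0.\end{cases} \tag{7}
$$

Here $0<\psi\le\varepsilon/2$. On $\{y_1>0\}$, the input $\nu$ therefore gives $y_1^+=y_1/s$ with $0<s\le\min\{1,r+\varepsilon/2\}$.

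We have $h=r$ on $\mathcal T(\varepsilon)$ and $h=0$ off $\mathcal T(2\varepsilon)$. Hence $\nu=M\|x\|$ off $\mathcal T(2\varepsilon)$, whose closure meets $\{y_1=0\}$ only at the origin. Also $-C\|x\|\le\nu(x)\le M\|x\|$. It follows that $\nu$ is continuous, and thus homogeneous.

**Lemma 5.** *(i) An orbit of $x^+=Ax+b\nu(x)$ that starts in $\mathcal T(\varepsilon)$ stays there and is eventually constant.*

*(ii) If $\lambda_+(A)<1$ and $\varepsilon$ is small enough, no orbit of $x^+=Ax-b\nu(x)$ stays in $\mathcal T(2\varepsilon)$ forever.*

*Proof.* For (i), we have $s=\min\{1,r+\psi\}$ on $\mathcal T(\varepsilon)$, so Lemma 4(iii) gives invariance. Since $\psi$ is bounded away from zero on this cone, $r$ reaches $1$ in finitely many steps. From then on $y_1$ is constant, and by (4) the state becomes constant.

For (ii), normalize $y_1(x)=1$ and write $\ell=\ell(x)$. If $d=0$, then $1-r\ell=\det(I-rA)$, which is positive for all $r\in[0,1]$. Hence there are $\omega,\Lambda>0$ such that, for all small $\varepsilon$,

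$$
1-r\ell\ge\omega,\qquad|\ell|\le\Lambda\qquad\text{on }\mathcal T(2\varepsilon)\cap\{y_1=1\}.
$$

Suppose $x,x^+\in\mathcal T(2\varepsilon)$. Then $y_1^+=2\ell-1/s>0$, so $\ell>0$. For small $\varepsilon$ we have $s\ell\le1-\omega+\varepsilon\Lambda/2\le1$, and thus $y_1^+\le\ell$. Consequently,

$$
z_2^+=\frac1{y_1^+}\ge\frac1\ell=r+\frac{1-r\ell}{\ell}\ge r+\frac\omega\Lambda.
$$

Since $|z_2^+-r^+|\le2d^+<4\varepsilon$, we obtain $r^+\ge r+\omega/(2\Lambda)$ for small $\varepsilon$. This cannot hold at every step, because $r\le1$. ∎

Part (ii) describes what happens on $-\mathcal T(2\varepsilon)$ when the law is extended evenly. It is the only place in the construction where the eigenvalue condition is used.

## V. SEPARATION AND PROOFS OF THE MAIN RESULTS

In this section, we combine the laws $\nu_i$ of the individual plants. Their cones $\mathcal T_i$ must first be shown to be disjoint.

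**Lemma 6.** *Let Assumptions 1–2 hold and let $n\ge2$.*

*(i) Let $\varepsilon_k\to0$, and let unit vectors $x^k\in\mathcal T_j(\varepsilon_k)$ converge to $x$. Then $x\in\Gamma_j$ or $x\in\mathbb Rb_j$, but not both. In the second case, $r_j(x^k)\to0$ and the planes $\operatorname{span}(b_j,x^k)$ converge to $\operatorname{span}(b_j,A_jb_j)$.*

*(ii) For some $\kappa\in(0,1)$, the $2N$ cones $\pm\mathcal T_j(\kappa)$ are pairwise disjoint.*

*Proof.* For (i), work in the coordinates of plant $j$. We have $y_1(x)>0$ and $d(x)=0$. Thus $x\in\Gamma_j$ if and only if $r(x)>0$, and $x\in\mathbb Rb_j$ if and only if $r(x)=0$. In the latter case, $d<\varepsilon_kr$ gives $(z(x^k)-e_1)/r(x^k)\to e_2$. By (4), $\operatorname{span}(e_1,e_2)$ represents $\operatorname{span}(b_j,A_jb_j)$.

For (ii), the sign of $y_1$ separates the two cones of a single plant. If the claim fails, there are $i\ne j$, $\varepsilon_k\to0$ and unit vectors $x^k\to x$ lying in both $\pm\mathcal T_i(\varepsilon_k)$ and $\pm\mathcal T_j(\varepsilon_k)$, with fixed signs. Taking three equal vectors in (S2) shows that $\Gamma_i\cap\Gamma_j=\emptyset$. Part (i) and the first condition in (S1) then force $x\in\mathbb Rb_i\cap\mathbb Rb_j$. So $\operatorname{span}(b_i,x^k)=\operatorname{span}(b_j,x^k)$, and passing to the limit contradicts the second condition in (S1). ∎

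### A. Proof of Theorem 1

Lemma 3 gives the lower bound in (3). Part (ii) follows from (i), since by (5) the set $\mathcal L$ is an intersection of half-spaces. We prove the upper bound in (i) and part (iii) together.

For (i), fix $\rho>\max_i\lambda_+(A_i+b_iL)$ and put $\chi=1$. For (iii), fix any $\rho>0$ and put $L=0$ and $\chi=0$. Replace each plant by

$$
\bigl((A_i+b_iL)/\rho,\ b_i/\rho\bigr).
$$

This preserves the sets $\Gamma_i$ and both assumptions. When $\chi=1$, it also gives $\lambda_+(A_i)<1$.

It suffices to find a homogeneous law $\mu$, even if $\chi=1$, under which all orbits of the new plants are bounded. Indeed, by Lemma 1(i), the law $Lx+\mu(x)$ then has rate at most $\rho$ on the original plants. Lemmas 2 and 1(ii) provide networks of the required form with rate below any number larger than $\rho$.

If $n=1$, then (S1) forces $N=1$. For $\chi=0$, take $b\mu(x)=-Ax$. For $\chi=1$, take $b\mu(x)=(-A)_+|x|$, which contracts if $0\le A<1$ and reaches zero in two steps if $A<0$.

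Now let $n\ge2$ and $2\varepsilon\le\kappa$. Put $g_j(x)\triangleq M\|x\|-\nu_j(x)$ and

$$
\mu^\varepsilon(x)\triangleq M\|x\|-\sum_{j=1}^N\bigl(g_j(x)+\chi g_j(-x)\bigr). \tag{8}
$$

Call $\mathcal T_j(2\varepsilon)$, together with $-\mathcal T_j(2\varepsilon)$ if $\chi=1$, the *active cones* of plant $j$. By Lemma 6(ii), $\mu^\varepsilon=\nu_j$ on $\mathcal T_j(\kappa)$. Off the active cones, $\mu^\varepsilon=M\|x\|$. The law is homogeneous, and it is even if $\chi=1$.

We claim that, for small $\varepsilon$, every orbit of every plant $i$ reaches $\mathcal T_i(\varepsilon)\cup\{0\}$. Lemma 5(i) then completes the proof.

Suppose not. There are a plant $i$, a sequence $\varepsilon_k\to0$, and orbits $(x_t^k)_{t\ge0}$ under $\mu^{\varepsilon_k}$ that avoid $\mathcal T_i(\varepsilon_k)\cup\{0\}$. Write

$$
\hat x_t^k\triangleq x_t^k/\|x_t^k\|,\qquad u_t^k\triangleq\mu^{\varepsilon_k}(\hat x_t^k)\ge-C.
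$$

Unindexed coordinates refer to plant $i$.

*Step 1: the potential stays above $\kappa$.* A point with $y_1>0$, $r>0$ and $\Phi<\kappa$ lies in $\mathcal T_i(\kappa)$, where the law is $\nu_i$. If one of our orbits contained such a point, Lemma 4(ii) would give its successor the same properties, with $\Phi$ smaller by at least $\varepsilon_k$. Repeating this contradicts $\Phi>0$. So the orbits contain no such point.

*Step 2: the normalized inputs are bounded.* Along any subsequence, and for any times $t_k$ and index $j$,

$$
\hat x_{t_k}^k\to x\in\mathbb Rb_j\quad\Longrightarrow\quad u_{t_k}^k\to\infty. \tag{9}
$$

Indeed, off the active cones the input is $M$, which tends to infinity. For terms in an active cone of plant $l$, note that $x\notin\Gamma_l$, by (S1) if $l\neq j$ and by (5) if $l=j$. Lemma 6(i) then shows that, in the coordinates of plant $l$, $r\to0$ and hence $s\to0$. Since $|y_1|$ stays away from zero in those coordinates, (7) proves (9).

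Now suppose that $u_{t_k}^k\to\infty$ along a subsequence. Then $\hat x_{t_k+1}^k\to b_i/\|b_i\|$, where $y_1>0$ and $r=d=0$. By (9), $u_{t_k+1}^k\to\infty$ as well. The step from time $t_k+1$ therefore has a positive ratio $y_1/y_1^+$ that tends to zero. Lemma 4(i) gives $\Phi(x_{t_k+2}^k)\to0$, contradicting Step 1.

Thus, for large $k$, the inputs $u_t^k$ are bounded uniformly in $k$ and $t$. Because $M\to\infty$, these orbits lie entirely in the active cones. Moreover, by (9) and Lemma 6(i), any limit of points $\hat x_{t_k}^k$ taken from the active cones of plant $j$ belongs to $\Gamma_j$.

*Step 3: the cones of other plants are avoided.* Suppose that, for infinitely many $k$, some $x_{t_k}^k$ with $t_k\ge1$ lies in an active cone of a plant $j\ne i$. Pass to a subsequence on which $j$ is fixed and the normalized states and inputs at times $t_k-1$, $t_k$ and $t_k+1$ converge. By Step 2, the limiting states $x,x',x''$ lie in $\Gamma$, with $x'\in\Gamma_j$. Taking limits in

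$$
A_i\hat x_t^k+b_iu_t^k=\|A_i\hat x_t^k+b_iu_t^k\|\,\hat x_{t+1}^k
$$

gives $A_ix\in\operatorname{span}(b_i,x')$ and $A_ix'\in\operatorname{span}(b_i,x'')$. This contradicts (S2).

*Step 4: the plant's own cones.* For large $k$, the orbit therefore stays in the active cones of plant $i$ from time $1$ on. If it visits $\mathcal T_i(2\varepsilon_k)$, then $y_1$ remains positive, so the orbit remains in $\mathcal T_i(2\varepsilon_k)\setminus\mathcal T_i(\varepsilon_k)$. Then $\Phi$ decreases by at least $\varepsilon_k$ at every step, which is impossible.

Otherwise $\chi=1$, and $(-x_t^k)_{t\ge1}$ is an orbit of $x^+=A_ix-b_i\nu_i(x)$ inside $\mathcal T_i(2\varepsilon_k)$. Lemma 5(ii) excludes this, and the claim follows. ∎

### B. Proof of Theorem 2

*(i) Genericity.* Controllability fails only on a proper algebraic set. The remaining conditions are semialgebraic, hence measurable. By Fubini's theorem, it suffices to fix $i$ and controllable plants $j\ne i$, and to show that (S1)–(S2) for this $i$ fail only on a null set of matrices $A_i$.

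A failure of (S1) implies $A_ib_j\in\operatorname{span}(b_i,b_j)$ or $A_ib_i\in\operatorname{span}(b_j,A_jb_j)$. Each confines $A_i$ to a proper subspace.

For (S2), we count dimensions, taking vectors up to scale. Requiring $A_i$ to map each of $q$ independent vectors into a prescribed subspace of dimension at most two imposes at least $q(n-2)$ independent linear conditions. If these data range over a semialgebraic family of dimension less than $q(n-2)$, the resulting matrices form a semialgebraic set of dimension less than $n^2$, which is null.

The set $\Gamma'\triangleq\bigcup_{j\ne i}\Gamma_j$ is a one-dimensional family of directions that does not depend on $A_i$. Let $x,x',x''$ violate (S2). If $x\in\Gamma_i$, then $\lambda x\in A_ix+\mathbb Rb_i$ for some $\lambda>0$, so $x\in\operatorname{span}(b_i,x')$. In all cases, therefore,

$$
x'\in\Gamma',\qquad x\in\Gamma'\cup\operatorname{span}(b_i,x').
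$$

Such pairs form a family of dimension at most two that does not depend on $A_i$. There are three cases.

- If $x$ and $x'$ are parallel, then $A_ix'\in\operatorname{span}(b_i,x')$. Here $q=1$, and the family has dimension at most $1<n-2$.
- If they are independent and $x''\in\Gamma'\cup\operatorname{span}(x,x')$, then $q=2$. The family has dimension at most $3<2(n-2)$.
- Otherwise $x,x',x''$ are independent and $x''\in\Gamma_i$, so also $A_ix''\in\operatorname{span}(b_i,x'')$. Here $q=3$, and the family has dimension at most $2+(n-1)<3(n-2)$.

All three inequalities hold for $n\ge4$.

*(ii) Low dimensions.* Choose a controllable $(A_1,b_1)$ with $p_1(2)<0$. Put $\xi=\xi_1(2)$ and $\dot\xi=\frac{d}{d\lambda}\xi_1(2)$. By (5), these vectors are independent if $n\ge2$. Since $n\le3$, there is an invertible $S$ such that $S\xi=-\xi$ and $\xi,\dot\xi,S\dot\xi$ span $\mathbb R^n$.

Set $(A_2,b_2)=(SA_1S^{-1},Sb_1)$, so that $p_2=p_1$ and $\xi_2=S\xi_1$. The map

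$$
(\lambda,\lambda',c)\mapsto\xi_1(\lambda)+c\,\xi_2(\lambda')
$$

vanishes at $(2,2,1)$ and has surjective derivative there. By the implicit function theorem, for all nearby pairs of plants it has a zero with $\lambda,\lambda'>1$, $c>0$, $p_1(\lambda)<0$ and $p_2(\lambda')<0$. If $\mu$ stabilized both plants, (6) would give

$$
0>p_1(\lambda)>\mu(\xi_1(\lambda))=c\,\mu(-\xi_2(\lambda'))>-c\,p_2(\lambda')>0,
$$

a contradiction. ∎

### C. Proof of Corollary 1

If (a) holds, Theorem 1 with $N=1$ and $L=0$ gives an even controller that stabilizes $(A,b)$. The change of variables $x\mapsto-x$ shows that it also stabilizes $(A,-b)$. This proves (b), which implies (c).

For the remaining implication, we use the classical degree test for stable equilibria [19] to obtain a nonlinear counterpart of parity interlacing [20]. Let $F^\pm$ be the two closed-loop maps in (c). For $\lambda\ge1$, the maps $G_\lambda^\pm\triangleq\mathrm{id}-F^\pm/\lambda$ vanish only at the origin, since any other zero generates a nondecaying orbit. Letting $\lambda\to\infty$ shows that both have Brouwer degree one on the unit ball.

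Suppose $f^\top A=\lambda f^\top$ with $\lambda\ge1$ and $f\ne0$. By controllability, we may take $f^\top b=1$. The matrix $S=I-2bf^\top$ satisfies $Sb=-b$, $S(I-A/\lambda)=I-A/\lambda$ and $\det S=-1$. Hence $G_\lambda^-=\operatorname{diag}(S,I)\,G_\lambda^+$. The two degrees then have opposite signs, a contradiction. ∎

## VI. WORKED EXAMPLES

First, consider the scalar controller of [2], with closed-loop slopes $a_1=a+bK_1$ and $a_2=a+bK_2$. A nonnegative slope preserves its closed half-line, and a negative slope sends it to the other one. The controller is therefore stabilizing exactly when

$$
a_1<1,\qquad a_2<1,\qquad a_1a_2<1.
$$

On this nonconvex set, $(a_1+a_2)/2$ ranges over $(-\infty,1)$, as Theorem 1(ii) predicts. The same description shows that Assumption 2 cannot be dropped. For $b=1$ and $a\in\{-2,-10\}$, we have $0\in\mathcal L$, but stability would require $\max\{K_1,K_2\}$ to lie in both $(1,3)$ and $(9,11)$.

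Second, some plants need only two neurons. Suppose $p$ has nonnegative coefficients, as for $p(\lambda)=(\lambda+2)^n$, and apply $u=|\ell(x)|$. By (4), $y_1^+=2\ell(x)_+$, so all coordinates are nonnegative after $n$ steps. From then on $\ell\le0$, and the state vanishes after $n$ further steps. The mean gain is zero, and the same law works when $b$ is replaced by $-b$.

In contrast, consider $x_{t+1}=x_t\pm1.1u_t$. Fujinami et al. [5, Example VI.1] use this pair, with additive noise, to motivate nonlinear policies. By Corollary 1 and Lemma 1(i), no bias-free ReLU controller, feedforward or recurrent, makes both noise-free loops asymptotically stable.

Finally, the three criteria in Section I differ on open sets of families. Let $n\ge4$, and let the controllable pair $(A,b)$ have a simple real eigenvalue $\lambda_0$ with $|\lambda_0|>1$. Choose distinct $\lambda_1,\dots,\lambda_n$ near $\lambda_0$ with $p(\lambda_k)/\lambda_k^n<0$. For the family $(A,\pm b)$, the $2n$ vectors $\xi_i(\lambda_k)/\lambda_k^n$ form a basis and its negative, so the origin is interior to their convex hull. Both properties persist for nearby families.

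For any such family and any $L$, some $i,k$ satisfy $L\xi_i(\lambda_k)/\lambda_k^n\ge0$. By (5),

$$
\det\bigl(I-(A_i+b_iL)/\lambda_k\bigr)<0.
$$

Hence $A_i+b_iL$ has a real eigenvalue with the sign of $\lambda_0$ and modulus greater than one. This has two consequences.

- If $\lambda_0<-1$ and $\lambda_+(A)<1$, no linear gain stabilizes a nearby family. By Corollary 1 and Lemma 1(ii), a single one-hidden-layer controller stabilizes all sufficiently close families.
- If $\lambda_0>1$, then $\mathcal L=\emptyset$, and by Lemma 3 one hidden layer fails at every width. By Theorems 1(iii) and 2(i), two hidden layers stabilize almost every nearby family.

## VII. CONCLUSIONS

We determined how much the even part of a bias-free one-hidden-layer ReLU controller can contribute to stability. For a controllable single-input plant, it can compensate for every eigenvalue left by the mean gain except the positive real ones. The same holds for almost every finite family in dimension at least four. For these families, stabilizability is a convex feasibility problem with one hidden layer and always holds with two. Open directions include multi-input plants, bounds on width and transients, and whether policy gradient on a domain-randomized cost reaches such controllers.
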